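# The Query Complexity of Variance Reduced Eigensolvers and Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many products with the components $A^{(l)}$ are needed for spectral computations with $A=\frac1L\sum_lA^{(l)}$. Variance reduction is known to beat Krylov methods on several such tasks. We give a general rule for when it does so, and by how much. Up to logarithmic factors, the cost of computing $f(A)b$ to high accuracy is $L$ times an explicit local version of the polynomial degree of $f$, which we call the windowed degree. The upper bound comes from a new algorithm, MSVRG, in which many shifted linear systems share one stochastic iteration. The lower bound holds for all randomized algorithms, in polynomial dimension, with individually bounded components. The same methods show that computing $k\le L$ eigenvectors with eigen-gaps $\tau$, anywhere in the spectrum, costs $\tilde\Theta(Lk+\sqrt{Lk}/\tau)$ products. The gap-dependent cost thus grows like $\sqrt k$ rather than $k$.

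## 1 Introduction

An iterative eigensolver applies a function of a matrix to a starting vector. So do solvers for linear systems, spectral projections and linear differential equations. When the matrix is accessed through full products, one quantity governs all these tasks: the degree of a polynomial that approximates the function on the spectrum.

For an average of $L$ matrices, a full product costs $L$ component products, and stochastic methods can do better. Shamir [19] and Xu and Ke [22] used variance reduction [14] to obtain linearly convergent eigensolvers whose epoch length scales as $\tau^{-2}$, where $\tau$ is the eigen-gap. Xu and Ke name the gap dependence and the need for a warm start as limitations. Later methods use $\tilde O(L+L^{3/4}/\sqrt\tau)$ products for the top eigenvector [1, 10] and $\tilde O(L+\sqrt L/\tau)$ for a spectral projection [13]. These rates were obtained one problem at a time. What replaces polynomial degree for a finite sum?

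We answer this question in the high-accuracy regime, for which variance reduction is designed. Choose disjoint intervals whose **squared** lengths sum to about $1/L$, and add up the degrees needed to approximate $f$ on each of them. The largest such sum, with a natural cap on the number of intervals, is the *windowed degree* $W$. We prove that the complexity is $\tilde\Theta(LW)$. Three consequences follow.

- For a projection onto one eigenvalue cluster, variance reduction removes the cost of the spectrum farther than about $L^{-1/2}$ from the cluster's edges. No algorithm can gain more, whatever the shape of the spectrum.
- Work at different places in the spectrum can be shared. This gives a faster, nearly optimal eigensolver for $k$ separated eigenvalues, from a random start.
- For oscillatory functions such as $\cos(tA)$, no method improves on full products by more than logarithmic factors.

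Section 2 fixes the model. Section 3 presents the algorithms, Section 4 states the theorems, and Section 5 evaluates them on examples. Related work and conclusions are in Sections 6 and 7. The proofs are in the appendix.

## 2 Preliminaries and Notations

Throughout, $C$ and $c$ denote positive absolute constants, $\mathrm i=\sqrt{-1}$, and $\|g\|_\Sigma=\sup_{z\in\Sigma}\|g(z)\|$.

### 2.1 Finite Sums and Queries

Let $A=\frac1L\sum_{l=1}^LA^{(l)}$ with real symmetric $n\times n$ components. As in [22], assume $\max_l\|A^{(l)}\|_2\le1$. A *query* $(l,v)$ returns $A^{(l)}v$. Algorithms may be adaptive and randomized, and only queries are counted. A complex vector costs two queries.

A compact set $\Sigma\subset\mathbb C$ is *$\tau$-thick* if each of its points lies in a connected compact subset of diameter at least $\tau$. On the real line, this means a union of intervals of length at least $\tau$.

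Fix a $\tau$-thick set $S\subset[-\frac12,\frac12]$ and a continuous $f:S\to[-1,1]$, both known to the algorithm. The *$(f,S)$-problem with accuracy $\varepsilon\in(0,1)$* is as follows. Given $b$ and the promise that the spectrum of $A$ lies in $S$, output with probability at least $2/3$ a vector within $\varepsilon\|b\|$ of $f(A)b$. Halving the components puts any spectrum in $[-\frac12,\frac12]$.

### 2.2 Windowed Degree

For an interval $I$, let $N_\varepsilon(I)$ be the least $N\ge1$ such that some polynomial of degree less than $N$ is within $\varepsilon$ of $f$ on $S\cap I$. Put $q=N_\varepsilon(\mathbb R)$. Full products solve the problem with fewer than $Lq$ queries.

With $L_*=10^7L$, define

$$P_\varepsilon=\min\Big\{\sum_jN_\varepsilon(I_j):\ \text{the intervals } I_j\text{ partition }\mathbb R\Big\},$$

$$W_\varepsilon=\max\Big\{\sum_{j=1}^KN_\varepsilon(I_j):\ I_1,\dots,I_K\text{ disjoint intervals},\ K\le P_\varepsilon,\ \sum_j|I_j|^2\le\frac1{L_*}\Big\}.$$

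Thus $P_\varepsilon$ is the least number of coefficients in a piecewise polynomial approximation of $f$. We call $W_\varepsilon$ the **windowed degree**. Note that $P_\varepsilon\le q$ and $P_\varepsilon\le W_\varepsilon\le q^2$. The constant $10^7$ is not optimized.

### 2.3 Windows and Filters

A *window of scale* $\gamma\in\{1,\frac12,\frac14,\dots\}$ is an interval $J=[\sigma-\gamma,\sigma+\gamma]\subset[-1,1]$ with $\sigma\in\gamma\mathbb Z$. Write $J^+=[\sigma-2\gamma,\sigma+2\gamma]$. The three *children* of $J$ have scale $\gamma/2$ and centers $\sigma-\gamma/2$, $\sigma$ and $\sigma+\gamma/2$. A window has at most two parents.

A *filter of order $m$* for $J$ is a rational function that is bounded at infinity and has poles only at $\sigma\pm\mathrm i\gamma$, of order at most $m$. Equivalently, it is a Laurent polynomial of degree at most $m$ in

$$u_J(x)=\frac{x-\sigma-\mathrm i\gamma}{x-\sigma+\mathrm i\gamma}.$$

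Put $s=(x-\sigma)/\gamma$. We use the following filters of order $m$, all with values in $[0,1]$ on $\mathbb R$.

- The *cutoff* is $\kappa_J(x)=\Pr[\mathrm{Bin}(m,\frac1{1+s^2})\ge m/3]$.
- The three *splitters* are the probabilities that $\frac1m\mathrm{Bin}(m,\frac12+\frac s{1+s^2})$ lies in $[0,0.3)$, $[0.3,0.7]$ and $(0.7,1]$. They sum to $1$ and belong to the left, middle and right child.

By Hoeffding's inequality, $\kappa_J\ge1-e^{-m/30}$ on $J$ and $\kappa_J\le e^{-m/30}$ off $J^+$. On $J$, each splitter is at most $e^{-m/30}$ outside its child.

## 3 MSVRG and Its Specializations

### 3.1 MSVRG

Consider $K$ systems $B_jy_j=b_j$, where $B_j=\gamma I+\mathrm i(\sigma_jI-A)$ and the $\sigma_j$ are distinct points of $\gamma\mathbb Z\cap[-1,1]$. Solved separately, they cost $O(K(L+\gamma^{-2}))$ queries per epoch.

Multiplexed SVRG (MSVRG) drives one damped oscillator with all $K$ residuals, the $j$-th at frequency $\sigma_j$. It then reads off the $K$ corrections as Fourier coefficients. An epoch costs $O(KL+\gamma^{-2})$ queries. The noise does not grow with $K$, because Bessel's inequality divides it among the frequencies.

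**Algorithm 1 (one epoch of MSVRG).** The input is a snapshot $\tilde y_1,\dots,\tilde y_K$.

1. Set $M=\lceil700/\gamma^2\rceil$, $\eta=2\pi/(\gamma M)$ and $\omega_j=e^{\mathrm i\eta\sigma_j}$.
2. Compute $r_j=b_j-B_j\tilde y_j$ with full products. Draw independent uniform signs $\zeta_j$, and set $x_0=0$.
3. For $t=0,\dots,2M-1$, pick $l_t$ uniformly at random and set
$$x_{t+1}=(1-\eta\gamma)x_t+\mathrm i\eta A^{(l_t)}x_t+\eta\sum_j\zeta_j\omega_j^tr_j.$$
4. Add $\frac{\zeta_j}M\sum_{t=M}^{2M-1}\omega_j^{-t}x_t$ to $\tilde y_j$.

The sums in steps 3 and 4 are discrete Fourier transforms. They add only $O(n\log M)$ arithmetic operations per step.

Since $u_J(A)=I-2\gamma B_j^{-1}$ for the window centered at $\sigma_j$, MSVRG can apply filters in many windows of one scale at once.

### 3.2 MSVRG-FUN

Fix a partition attaining $P_\varepsilon$, and call its intervals *pieces*. A window $J$ of scale $\gamma$ is

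- *rough* if $J^+$ is not contained in one piece;
- *heavy* if $64L_*\gamma^2\le1$ and $N_\varepsilon(J^+)>64L_*W_\varepsilon\gamma^2$.

Let $p_J$ be a polynomial attaining $N_\varepsilon(J^+)$. If $J$ misses $S$, let $p_J=0$ instead.

**Algorithm 2 (MSVRG-FUN).** Activate the window $[-1,1]$ with the vector $b$. For $\gamma=1,\frac12,\dots$, treat all active windows $J$ of scale $\gamma$, with their vectors $b_J$, together:

1. If $J$ is rough and has no heavy child, *split* it. That is, apply the three splitters to $b_J$, activate the children, and add the results to their vectors.
2. Otherwise *finish* it, by adding $(p_J\kappa_J)(A)b_J$ to the output.

### 3.3 MSVRG-EIGS

In the *$(k,\tau)$-eigenproblem*, with $\tau\le1$, we are given a union $\Omega$ of at most $k$ closed intervals. It contains at most $k$ eigenvalues of $A$. These are simple and at least $\tau$ apart, and all other eigenvalues are at distance at least $\tau$ from $\Omega$. The task is to output, with probability at least $2/3$, each corresponding unit eigenvector to error $\varepsilon$, up to sign. The eigenvalues themselves need not be known.

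MSVRG-EIGS draws one uniformly random unit vector $b$. Going down the scales, it keeps a window if the window meets $\Omega$ and $\kappa_J(A)b$ is not negligible. It then tests the children of the kept windows. At scale about $\max\{\tau,(Lk)^{-1/2}\}$, it applies filters of width $\tau$ in all kept windows and normalizes the results. Appendix B.3 gives the parameters.

## 4 Theoretical Analysis

**Theorem 4.1 (all matrix functions).** Let $\ell=\log\frac{10qL}{\tau\varepsilon}$ and $\varepsilon'=C(qL/\tau)^3\varepsilon$.

1. In every dimension, MSVRG-FUN solves the $(f,S)$-problem with accuracy $2\varepsilon$ using at most $CLW_\varepsilon\,\ell^3$ queries.
2. In every dimension $n\ge(2qL/\tau)^C$, any randomized algorithm with accuracy $\varepsilon$ needs at least $cL(W_{\varepsilon'}-1)/\ell^4$ queries.

The bounds agree up to logarithms whenever passing from $\varepsilon$ to $\varepsilon'$ changes the windowed degree only by logarithmic factors. This is the regime of linear convergence. Some such restriction is necessary, since at low accuracy plain sampling can use fewer than $L$ queries.

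**Theorem 4.2 (eigenvectors).**

1. MSVRG-EIGS solves the $(k,\tau)$-eigenproblem using
$$O\Big(\Big(Lk+\frac{\sqrt{Lk}}\tau\Big)\log^3\frac{2nLk}{\tau\varepsilon}\Big)$$
queries.
2. Suppose $k\le\min\{L,1/(10\tau)\}$, $n\ge(2L/\tau)^C$ and $\varepsilon\le1/n$. Then any randomized algorithm needs at least
$$c\Big(Lk+\frac{\sqrt{Lk}}{\tau\log(2L/\tau)}\Big)$$
queries.

Both upper bounds need only the weaker assumption $\frac1L\sum_l(A^{(l)})^2\preceq I$.

For comparison, filtering out each eigenvector separately as in [13] costs $\tilde O(k(L+\sqrt L/\tau))$, and one Krylov run costs $\tilde O(L/\tau)$. At $k=\sqrt L$ and small $\tau$, Theorem 4.2 improves on both by a factor $L^{1/4}$. For the top $k$ eigenvectors with gaps $\tau=(Lk)^{-1/2}$, it gives $\tilde O(Lk)$, where repeated shift-and-invert [2] gives $\tilde O(Lk^{5/4})$. These gains use the separation between the wanted eigenvalues, which methods for the top eigenspace as a whole do not assume.

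The lower bounds rest on one observation. On a suitable random input, every vector that an algorithm can form is a vector-valued polynomial in $A$. Its noise is small only if the divided differences of that polynomial have been queried at most components. After $T$ queries, only about $T/L$ directions can have this property, and separated windows need different directions. This limits the growth of the polynomial near each window, and hence its local degree.

## 5 Examples

The table evaluates Theorem 4.1 up to logarithmic factors. We take $\tau\le1/10$, and $\varepsilon$ a sufficiently small inverse polynomial in the parameters.

| Task | $S$ and $f$ | Full products | Optimal cost |
|---|---|---|---|
| Top eigenspace | $S=[-\frac12,0]\cup[\tau,2\tau]$, $f=1_{x>0}$ | $L/\sqrt\tau$ | $L+L^{3/4}/\sqrt\tau$ |
| Interior projection | $S=[-\frac12,-\tau]\cup[\tau,\frac12]$, $f=1_{x>0}$ | $L/\tau$ | $L+\sqrt L/\tau$ |
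| Multi-band projection | $f$ jumps across $k\le\min\{L,\frac1{10\tau}\}$ equally spaced gaps of width $\tau$ | $L/\tau$ | $Lk+\sqrt{Lk}/\tau$ |
| Wave propagation | $S=[-\frac12,\frac12]$, $f=\cos tx$, $t\ge10$ | $Lt$ | $Lt$ |

The entries follow from the classical estimates of Chebyshev, Bernstein and Jackson. On a worst-placed interval of length $h$, the local degree is $\tilde\Theta(1+\sqrt{h/\tau})$ in the first row. It is $\tilde\Theta(1+h/\tau)$ in the next two rows and $\tilde\Theta(1+th)$ in the last. The values of $P_\varepsilon$ are $2$, $2$, $k+1$ and $\tilde\Theta(t)$. In the third row, Cauchy–Schwarz bounds the total length of the intervals by $O(\sqrt{k/L})$, and equal intervals around the gaps attain this.

## 6 Related Work

Variance reduced eigensolvers begin with [19], and [22] gave a Riemannian version. The upper bounds in the first two rows of the table are known [1, 10, 13]. The closest algorithmic work is by Jin and Sidford [13], who combine rational approximation with SVRG for asymmetric systems. The single-shift case of our solver has the rate found there and in [4]. Running several frequencies in one time-domain simulation is an established device in wave computation [21]. What is new here is its use to share stochastic steps, together with the multiscale schedule that makes it optimal. Lemma A.3 is in the spirit of the stability theory of Lanczos [11, 15].

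For full products, optimality of Krylov methods against randomized algorithms is established for several problems in [6, 8, 20]. Those proofs also use rotation invariance or Gaussian conditioning. For finite sums, [12, 23] prove lower bounds for span-restricted optimization methods. Zhou [24] treats unrestricted algorithms for finding local minima under mean-squared smoothness, and notes a remaining factor $L^{1/4}$ under individual smoothness. These finite-sum results concern particular problem classes and do not give a bound for each function and spectrum.

The link between the rank of divided differences and rational degree is classical [3]. Counting the dimension of noncommutative derivatives follows Nisan [16]. The fast convergence of rational approximation near a singularity goes back to Newman [17].

## 7 Conclusion

For finite sums, the windowed degree plays the role that polynomial degree plays for Krylov methods. It gives the optimal high-accuracy cost of a matrix function up to logarithms, and it leads to a faster eigensolver. We have not determined the exact logarithmic factors or the complexity at moderate accuracy. Our hard instances have full-rank components, so they do not give running-time lower bounds for rank-one data. We have not tested the algorithms numerically.

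# APPENDIX: Supplementary Material

## A Useful Lemmas

### A.1 Definitions and Basics

Write $g[z,w]=\frac{g(z)-g(w)}{z-w}$, with $g[z,z]=g'(z)$. We use three published facts.

- **Markov–Pommerenke** [18]. If $E\subset\mathbb C$ is compact and connected and $\deg g\le D$, then $\|g'\|_E\le\frac{eD^2}{2\,\mathrm{cap}E}\|g\|_E\le\frac{6D^2}{\mathrm{diam}E}\|g\|_E$.
- **Bernstein** [5]. If $\deg g\le D$ and $|x|<a$, then $|g'(x)|\le D(a^2-x^2)^{-1/2}\|g\|_{[-a,a]}$.
- **Gaussian matrices** [7]. For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. An $n\times n$ GOE matrix with off-diagonal variance $1/n$ has norm at most $5/2$, except with probability $2e^{-n/16}$.

The first two extend to vector-valued polynomials by applying linear functionals.

### A.2 Lemmas

**Lemma A.1.** Let $\Sigma$ be a $\rho$-thick subset of $[-1,1]$ or of the unit circle, and let $D\ge1$. There is a set $X\subset\Sigma$ with $|X|\le CD^2/\rho$ such that every polynomial $g$ of degree at most $D$ satisfies

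$$\|g[z,w]\|\le\frac{12D^2}\rho\|g\|_\Sigma\quad(z,w\in\Sigma),\qquad\|g\|_\Sigma\le2\|g\|_X.$$

*Proof.* Put $h=6D^2/\rho$. Iterating Markov's inequality gives $\|g^{(j)}\|_\Sigma\le h^j\|g\|_\Sigma$. If $|z-w|\le1/h$, Taylor expansion bounds the divided difference by $(e-1)h\|g\|_\Sigma$. Otherwise it is at most $2h\|g\|_\Sigma$. For the second claim, take $X$ to be a $1/(4h)$-net of $\Sigma$. ∎

**Lemma A.2.** Let $Q$ be nilpotent, with $\|Q\|\le\beta$ and at most $r$ singular values greater than $1$. Then $\|(I-zQ)^{-1}\|\le3(1+\beta)^{3r}$ for $|z|\le1/4$.

*Proof.* The case $r=0$ is immediate. Otherwise write $Q=Q_0+FG^*$, where $\|Q_0\|\le1$, $\|F\|\le\beta$, $\|G\|\le1$, and $F,G$ have $r$ columns. For $|z|\le1/2$, put

$$R=(I-zQ_0)^{-1},\qquad\Gamma(z)=I_r-zG^*RF.$$

Then $\|R\|\le2$ and $\|\Gamma\|\le1+\beta$. By nilpotence, $\det\Gamma=\det(I-zQ)\det R$ has no zeros. Hence $r\log(1+\beta)-\log|\det\Gamma|$ is a nonnegative harmonic function, with value $r\log(1+\beta)$ at $0$.

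For $|z|\le1/4$, Harnack's inequality gives $|\det\Gamma|\ge(1+\beta)^{-2r}$. Thus $\|\Gamma^{-1}\|\le(1+\beta)^{3r-1}$. Now use $(I-zQ)^{-1}=R+zRF\Gamma^{-1}G^*R$. ∎

**Lemma A.3.** Let $U$ be unitary, with spectrum in a known $\rho$-thick subset $\Sigma$ of the unit circle. There is $H\le C(D/\rho)^C$ with the following property. Suppose products $Uv$ are computed with error at most $\delta\|v\|$, where $\delta\le1/(2DH)$. Then $D$ products suffice to obtain $g(U)b$, simultaneously for all $g$ of degree at most $D$, with error at most $4D^2H^2\delta\|g\|_\Sigma\|b\|$.

*Proof.* Let $\phi_0=1,\phi_1,\dots,\phi_D$ be the orthonormal polynomials of the uniform measure on the set $X$ from Lemma A.1. That lemma bounds them and their divided differences on $\Sigma$ by an $H$ of the stated size.

Write $z\phi_j=\sum_{a\le j+1}h_{aj}\phi_a$. Start from $v_0=b$ and define $v_{j+1}$ by

$$Uv_j+e_j=\sum_{a\le j+1}h_{aj}v_a,$$

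where $e_j$ is the error of the product.

Expand $\phi_j[z,w]=\sum_{s<j}\psi_{js}(z)\phi_s(w)$, and put $\psi_{js}=0$ for $s\ge j$. Orthonormality gives $|\psi_{js}|\le H$ on $\Sigma$. Taking divided differences of the recurrence gives $z\psi_{js}+1_{j=s}=\sum_ah_{aj}\psi_{as}$. Therefore, by induction,

$$v_j=\phi_j(U)b+\sum_{s<j}\psi_{js}(U)e_s.$$

A second induction gives $\|v_j\|\le2H\|b\|$ and $\|v_j-\phi_j(U)b\|\le2DH^2\delta\|b\|$. Finally, each coefficient of $g$ in the basis $\phi_j$ has modulus at most $\|g\|_\Sigma$. ∎

## B Main Proof: Upper Bounds

### B.1 One Iteration Analysis

Fix the snapshot in Algorithm 1. Put $e_j=y_j-\tilde y_j$ and $\mathcal E=\sum_j\|e_j\|^2$. Define

$$x_t^\star=\sum_j\zeta_j\omega_j^te_j,\qquad a_t=\mathbb E\|x_t-x_t^\star\|^2.$$

The random signs give $\mathbb E\|x_t^\star\|^2=\mathcal E$, so $a_0=\mathcal E$. Note that $\eta\le\gamma/100$.

**Lemma B.1.** $a_{t+1}\le(1-\eta\gamma)a_t+3\eta^2\mathcal E$.

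*Proof.* Let $G=(1-\eta\gamma)I+\mathrm i\eta A$. Then $\|G\|^2\le(1-\eta\gamma)^2+\eta^2\le1-1.98\eta\gamma$. Since $r_j=B_je_j$, we have $Ge_j+\eta r_j=(1+\mathrm i\eta\sigma_j)e_j$. Hence

$$x_{t+1}-x_{t+1}^\star=G(x_t-x_t^\star)-d_t+\mathrm i\eta(A^{(l_t)}-A)x_t,$$

where $d_t=\sum_j\zeta_j\omega_j^t(\omega_j-1-\mathrm i\eta\sigma_j)e_j$ satisfies $\mathbb E\|d_t\|^2\le\eta^4\mathcal E/4$.

The last term has conditional mean zero and conditional second moment at most $\eta^2\|x_t\|^2$. Young's inequality now gives

$$a_{t+1}\le\Big(1+\frac{\eta\gamma}2\Big)\|G\|^2a_t+\frac3{\eta\gamma}\cdot\frac{\eta^4\mathcal E}4+2\eta^2(a_t+\mathcal E),$$

which implies the claim. ∎

### B.2 One Epoch Analysis

**Lemma B.2.** After one epoch, the expected total squared error is at most $\mathcal E/16$.

*Proof.* For $t\ge M$, Lemma B.1 gives $a_t\le(e^{-2\pi}+3\eta/\gamma)\mathcal E\le\mathcal E/16$. The $\omega_j$ are distinct $M$-th roots of unity, so step 4 applied to $x_t^\star$ returns exactly $e_j$. Up to sign, the new errors are thus distinct Fourier coefficients of $x_t-x_t^\star$. By Bessel's inequality, their squared norms sum to at most $\frac1M\sum_{t=M}^{2M-1}\|x_t-x_t^\star\|^2$. ∎

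**Lemma B.3.** Let the spectrum of $A$ lie in a $\tau$-thick set $S\subset[-1,1]$. Take distinct windows $J$ of scale $\gamma$, vectors $b_J$, orders $m_J\le m$, and $\delta<1/2$. Then

$$O\Big(\Big(L\sum_Jm_J+\frac m{\gamma^2}\Big)\log\frac{4m}{\gamma\tau\delta}\Big)$$

queries suffice to compute $F_J(A)b_J$ within $\delta\|b_J\|$. With probability at least $1-\delta$, this holds simultaneously for all $J$ and all filters $F_J$ of order $m_J$ with $\|F_J\|_S\le2$.

*Proof.* The matrix $U=u_J(A)$ is unitary, and $u_J(S)$ is $(2\gamma\tau/5)$-thick. Write $F_J(A)=g(U)U^{-m_J}$ with $\deg g\le2m_J$. Apply $U^{-1}$ repeatedly, using $U^{-1}v=\overline{U\bar v}$. Then apply Lemma A.3. This takes $3m_J$ products, each to relative accuracy $(\gamma\tau\delta/4m)^C$.

In round $s$, all windows with $3m_J\ge s$ obtain their next product from one run of MSVRG, with normalized right-hand sides and zero initial snapshot. There are at most $3/\gamma$ windows. By Lemma B.2, Markov's inequality for probabilities and a union bound, logarithmically many epochs per round suffice. ∎

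### B.3 One Run Analysis

**Proof of Theorem 4.1(1).** Drop the subscript $\varepsilon$. Use splitters of order $C\ell$ and cutoffs of order $m_J=C\ell N(J^+)$.

*Number of scales.* No active window is heavy, and $N\ge1$. So every active scale has $\gamma^{-2}\le64L_*W$, and there are $O(\ell)$ scales.

*Accuracy.* If $J$ meets $S$, then $S\cap J^+$ contains an interval of length $\rho=\min\{\tau,\gamma\}$, and $|p_J|\le2$ there. Chebyshev's growth bound gives $|p_J|\le2(4/\rho)^{N(J^+)}$ on $S$. Hence $F_J=p_J\kappa_J$ satisfies

$$\|F_J\|_S\le2,\qquad|F_J-f|\le\tfrac54\varepsilon\ \text{ on }S\cap J.$$

It is a filter of order $m_J$, because $\kappa_J(x)=O(|x|^{-2m_J/3})$ at infinity.

If all filters are applied exactly, then $b_J=\chi_J(A)b$. The functions $\chi_J$ of the finished windows are nonnegative and sum to $1$. For any $x$, each scale adds at most $3e^{-C\ell/30}$ to the total weight of windows that do not contain $x$. That weight therefore stays below $\varepsilon/12$. It follows that $|\sum_JF_J\chi_J-f|\le\frac32\varepsilon$ on $S$.

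The sum of the norms of earlier computational errors grows by a factor of at most $3$ per scale. Using Lemma B.3 with $\delta=e^{-C\ell}$ thus adds at most $\varepsilon\|b\|/2$, with probability at least $2/3$.

*Cost.* The partition has fewer than $P$ breakpoints. So each scale has at most $5P$ rough windows, and these have at most $15P$ children. Splitting therefore costs $O((LP+\gamma^{-2})\ell^2)=O(LW\ell^2)$ per scale.

We claim that the finished windows of one scale satisfy

$$\sum_JN(J^+)\le210\,W.\tag{1}$$

First consider a finished window that is not rough, other than the root. Its $J^+$ lies in one piece, and the enlargement of its rough parent contains an endpoint of that piece. There are at most $30$ such windows per piece, so together they contribute at most $30P$.

Next let $\mathcal F$ be any family of at most $15P$ windows of scale $\gamma$, where $16L_*\gamma^2\le1$. Windows whose centers are congruent modulo $5\gamma$ have disjoint enlargements. Divide each of the five classes into groups of size at most $\min\{P,\lfloor1/(16L_*\gamma^2)\rfloor\}$. Each group is admissible in the definition of $W$. Counting the groups gives

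$$\sum_{J\in\mathcal F}N(J^+)\le W\big(20+32L_*\gamma^2|\mathcal F|\big).\tag{2}$$

Suppose the rough windows of scale $\gamma$ have $h\ge1$ heavy children in total. Apply (2) to these children, at scale $\gamma/2$, and use the definition of heavy. This gives $8L_*\gamma^2h<20$. At most $2h$ rough windows are finished, so by (2) they contribute at most $180W$. This proves (1).

A finished window is not heavy, so $N(J^+)/\gamma^2\le64L_*\max\{N(J^+),W\}=O(LW)$. By (1) and Lemma B.3, finishing also costs $O(LW\ell^2)$ per scale. ∎

**Proof of Theorem 4.2(1).** Here $\ell=\log(2nLk/(\tau\varepsilon))$, and we may assume $\varepsilon\le1/4$. With probability at least $0.99$, the vector $b$ has overlap at least $\alpha=1/(100k\sqrt n)$ with every wanted eigenvector. Use Lemma B.3 with $S=[-1,1]$ and $\delta=e^{-C\ell}$, and use cutoffs of order $C\ell$.

Keep a tested window $J$ if it meets $\Omega$ and the computed $\kappa_J(A)b$ has norm at least $\alpha/4$. Every wanted eigenvalue then stays in a kept window. Conversely, if $J$ is kept, then $J^+$ contains an eigenvalue. So $J^+$ contains a wanted eigenvalue or an endpoint of $\Omega$, and at most $15k$ windows are kept per scale.

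Stop at the scale $\gamma\in[g,2g)$, where $g=\max\{\tau,(Lk)^{-1/2}\}$. The search costs $O(Lk\ell^3)$ queries.

For each kept $J$, let $x_0$ range over a $\tau/4$-net of $J\cap\Omega$. On $J^+$, the point $u_J(x)$ moves along the circle with speed at least $2/(5\gamma)$. Let $w$ be the Fejér mean of order $C\gamma/\tau$ of the indicator of the arc $u_J([x_0-\frac38\tau,x_0+\frac38\tau])$, viewed as a function of $x$. The tail bound for the Fejér kernel [9] gives

$$0\le w\le1,\qquad w\ge\tfrac12\ \text{ if }|x-x_0|\le\tfrac\tau4,\qquad w\le\tfrac15\ \text{ if }|x-x_0|\ge\tfrac\tau2.$$

For $m=C\ell$, the function $\Pr[\mathrm{Bin}(m,w)\ge m/3]$ is a filter of order $O(\ell\gamma/\tau)$. It is at least $1/2$ on the first set and at most $\delta$ on the second.

The interval $|x-x_0|<\tau/2$ contains at most one eigenvalue, and any such eigenvalue is wanted. So each filtered vector of norm at least $\alpha/4$ is, after normalization, within $\varepsilon$ of a wanted eigenvector. Every wanted eigenvector occurs, and we discard duplicates. By Lemma B.3, all these filters together cost

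$$O\big((Lk+\gamma^{-2})(\gamma/\tau)\ell^2\big)=O\big((Lk+\sqrt{Lk}/\tau)\ell^2\big).\qquad∎$$

## C Main Proof: Lower Bounds

### C.1 One Query Analysis

Consider an algorithm that makes $T$ queries and outputs $k$ vectors. Fix $D\ge T+1$, the set $X\subset S$ from Lemma A.1, and points $\lambda_1,\dots,\lambda_K\in S$, where $K\ge0$. Put

$$\nu=\frac1{K+1}\Big(\mathrm{unif}(X)+\sum_{j=1}^K\delta_{\lambda_j}\Big),\qquad H=2\sqrt{(K+1)|X|}.$$

Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Polynomials $y$ of degree at most $D$ satisfy

$$\|y\|_S\le H\|y\|_\nu.\tag{3}$$

Let $A$ be diagonal with $\|A\|\le1/2$, and let each $\lambda\in\operatorname{supp}\nu$ be an eigenvalue of multiplicity at least $\nu(\lambda)n/2$. Let $G_1,\dots,G_L$ be independent GOE matrices with average $\bar G$. Set

$$A^{(l)}=A+\tfrac1{10}(G_l-\bar G),\qquad b\sim N(0,I/n).$$

The algorithm receives $Ob$ and access to the $OA^{(l)}O^\top$, where $O$ is an independent Haar orthogonal matrix. We describe all vectors in the original coordinates.

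For a matrix $Z$ with columns $z_1,\dots,z_d$ and an $\mathbb R^d$-valued function $y$, define

$$\Phi y=\sum_{a=1}^dy_a(A)z_a.$$

For a polynomial $y$, define $(R_\lambda y)(\mu)=y[\mu,\lambda]$. Let $y^\flat$ denote the last $T$ coordinates of $y$.

**Lemma C.1.** Let $d=2T+k+1$. The run can be coupled with an $n\times d$ matrix $Z$ of independent $N(0,1/n)$ entries, with $z_1=b$, so that the following holds. There is a space $\mathcal Y$ of $\mathbb R^d$-valued polynomials of degree at most $T$, with subspaces $\mathcal V_1,\dots,\mathcal V_L$ satisfying $\sum_l\dim\mathcal V_l\le T$, such that:

1. Every output equals $\Phi y$ for some $y\in\mathcal Y$.
2. For all $y\in\mathcal Y$ and $\lambda\in\mathbb R$, there are $h_l\in\mathcal V_l$ with
$$\sum_lh_l=R_\lambda y,\qquad\sum_l\|\Phi(Lh_l-R_\lambda y)\|^2=100L^2\|y^\flat(\lambda)\|^2.\tag{4}$$

*Proof.* *Step 1: new directions are random.* Reveal $O$ only on the span of the vectors seen so far. Conditionally, it is a uniform isometry between the two orthogonal complements.

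When a query or output leaves the current span, its new direction is therefore uniform in the complement. We generate it by projecting and normalizing a fresh Gaussian vector. When an answer leaves the span, we generate the image of its new direction under $O$ from independent randomness.

So we may assume that the algorithm holds independent Gaussians $z_1=b,z_2,\dots,z_{T+k+1}$, independent of the $G_l$. Each query $(l_t,v_t)$ has $v_t$ in the span $Y_{t-1}$ of these vectors and the earlier answers. The outputs lie in $Y_T$.

*Step 2: the noise is fresh modulo the known span.* Define a linear map by $\mathcal G(a\otimes v)=\sum_la_lG_lv$, and put $g_l=e_l-\mathbf 1/L\in\mathbb R^L$. The $t$-th answer is

$$Av_t+\tfrac1{10}\mathcal G\xi_t,\qquad\xi_t=g_{l_t}\otimes v_t.$$

Let $\hat\xi_t$ be the Gram–Schmidt vectors of the $\xi_t$, with $\hat\xi_t=0$ in case of dependence. Let $Q_t$ be the projection onto $\operatorname{span}(v_1,\dots,v_t)$.

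Take fixed $\xi,\xi'\in\mathbb R^L\otimes\operatorname{range}Q_t$, a vector $w\in\ker Q_t$, and any $w'$. The GOE covariance gives

$$\mathbb E\langle w,\mathcal G\xi\rangle\langle w',\mathcal G\xi'\rangle=\langle w,w'\rangle\langle\xi,\xi'\rangle/n.$$

The past depends on the $G_l$ only through the linear measurements $\mathcal G\hat\xi_s$ with $s<t$. So if $\hat\xi_t\ne0$, then conditionally on the past, $(I-Q_t)\mathcal G\hat\xi_t$ has law $N(0,(I-Q_t)/n)$.

Add an independent $N(0,Q_t/n)$ vector to it and call the sum $z_t'$. If $\hat\xi_t=0$, let $z_t'$ be a fresh Gaussian. The $z_t'$ are independent $N(0,I/n)$ vectors, independent of the earlier columns. They form the last $T$ columns of $Z$.

Let $\iota(\xi)\in\mathbb R^d$ have the numbers $\langle\xi,\hat\xi_s\rangle$ as its last $T$ coordinates, and zeros elsewhere. This is an isometry on $\operatorname{span}\{\xi_s\}$. By construction, $\mathcal G\xi_t-Z\iota(\xi_t)\in\operatorname{range}Q_t\subset Y_{t-1}$.

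*Step 3: polynomials.* Let $\mathcal Y_0$ consist of the constant polynomials with $y^\flat=0$. Inductively, choose $\tilde v_t\in\mathcal Y_{t-1}$ with $\Phi\tilde v_t=v_t$. Obtain $\mathcal Y_t$ by adjoining

$$w_t(\mu)=\mu\,\tilde v_t(\mu)+\tfrac1{10}\iota(\xi_t).$$

Step 2 shows that $\Phi\mathcal Y_t=Y_t$. Put $\mathcal Y=\mathcal Y_T$ and $\mathcal V_l=\operatorname{span}\{\tilde v_t:l_t=l\}$. This proves part 1.

Fix $\lambda$. We claim that each $y\in\mathcal Y$ admits $h_l\in\mathcal V_l$ with

$$\sum_lh_l=R_\lambda y,\qquad y^\flat(\lambda)=\tfrac1{10}\,\iota\Big(\sum_lg_l\otimes\Phi h_l\Big)^\flat.$$

This property is linear in $y$, and it holds on $\mathcal Y_0$ with $h_l=0$. We have $R_\lambda w_t=\tilde v_t+\lambda R_\lambda\tilde v_t$. So if $(h_l)$ works for $\tilde v_t$, then $(\lambda h_l+1_{l=l_t}\tilde v_t)$ works for $w_t$. This proves the claim.

Finally, $\sum_lg_l\otimes\Phi h_l=\sum_le_l\otimes\Phi(h_l-R_\lambda y/L)$. Taking norms gives (4). ∎

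Let $Z_\lambda$ be the block of rows of $Z$ belonging to the eigenvalue $\lambda$. The corresponding block of $\Phi y$ is $Z_\lambda y(\lambda)$. Suppose $n$ exceeds a fixed polynomial in $L,d,K,|X|$. Then, with probability at least $0.9$,

- all $\|A^{(l)}\|\le1$ and $\|Z\|\le2$;
- $s_{\min}(Z_\lambda)\ge\sqrt{\nu(\lambda)}/2$ for every $\lambda\in\operatorname{supp}\nu$.

Fix a realization in which these events hold and the algorithm succeeds. Every function $y$ then satisfies

$$\|y\|_\nu\le2\|\Phi y\|,\tag{5}$$

even if only the blocks with $\lambda\in\operatorname{supp}\nu$ are kept on the right. Combining (4) and (5),

$$\sum_l\operatorname{dist}_\nu(R_\lambda y,\mathcal V_l)^2\le400L^2\|y^\flat(\lambda)\|^2\qquad(y\in\mathcal Y).\tag{6}$$

### C.2 One Window Analysis

**Lemma C.2.** Suppose that $K\ge1$, the $\lambda_j$ are at least $\Delta$ apart, and $LK\Delta^2\le1$. There are integers $r_j\ge0$ with $\sum_jr_j\le2T/L$ such that

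$$\|y(z)\|\le3\sqrt{K+1}\,(1+D^2H/\tau)^{3r_j}\,\|y\|_\nu$$

for all $y\in\mathcal Y$ and all complex $z$ with $|z-\lambda_j|\le\Delta/400$.

*Proof.* Work in $L^2(\nu;\mathbb R^d)$. Let $E$ be the average of the orthogonal projections onto the $\mathcal V_l$. Then $0\preceq E\preceq I$ and $\operatorname{tr}E\le T/L$. Let $\Pi_j$ be multiplication by the indicator of $|\mu-\lambda_j|<\Delta/2$. These projections are mutually orthogonal.

By (4), $Q_j=\Delta R_{\lambda_j}/100$ maps $\mathcal Y$ into itself. It lowers degrees, so it is nilpotent. Lemma A.1 and (3) give $\|Q_j\|\le D^2H/\tau$. Let $r_j$ be the number of its singular values greater than $1$.

Take $y\in\mathcal Y$ and put $w=Q_jy$. The atom at $\lambda_j$ gives $\|y(\lambda_j)\|^2\le(K+1)\|y\|_\nu^2$. So (6) implies

$$\langle w,(I-E)w\rangle_\nu\le0.04\,L(K+1)\Delta^2\|y\|_\nu^2\le0.08\|y\|_\nu^2.$$

The separation of the atoms gives

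$$\int_{|\mu-\lambda_j|\ge\Delta/2}\frac{d\nu(\mu)}{(\mu-\lambda_j)^2}\le\frac{4+\pi^2/3}{(K+1)\Delta^2}\le\frac9{(K+1)\Delta^2}.$$

Bounding the two terms of the divided difference separately, we obtain

$$\|(I-\Pi_j)w\|_\nu\le\frac{2+3}{100}\|y\|_\nu.$$

There are $r_j$ orthonormal vectors $w=Q_jy$ with $\|y\|_\nu\le1$. Each satisfies $\|E^{1/2}\Pi_jw\|_\nu\ge\sqrt{0.92}-0.05>0.9$. Hence $\operatorname{tr}(\Pi_jE\Pi_j)\ge r_j/2$. Summing over $j$ gives $\sum_jr_j\le2T/L$.

Taylor's formula reads $y(z)=\big[(I-(z-\lambda_j)R_{\lambda_j})^{-1}y\big](\lambda_j)$. Apply Lemma A.2 to $Q_j$. ∎

### C.3 One Run Analysis

**Proof of Theorem 4.1(2).** Take an optimal algorithm, so that $T\le Lq$, and put $D=T+q$. We may assume $\varepsilon'\le1$, since otherwise $W_{\varepsilon'}=1$. We use instances from C.1 with $K\le q$ and all eigenvalues in $S$.

Let $p_0$ attain $N_\varepsilon(\mathbb R)$. Write the output as $\Phi y$, and put $p=y_1$. By (5), $\|y-fe_1\|_\nu\le4\varepsilon$. Applying (3) to $y-p_0e_1$ gives

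$$\|y^\flat\|_S\le5H\varepsilon,\qquad\|p-f\|_S\le6H\varepsilon\le\varepsilon'/4.\tag{7}$$

By Lemma A.1 applied to $p_0$, every interval of length at most $h_0=\varepsilon\tau/(24q^2)$ has $N_{\varepsilon'}=1$.

*Step 1: a rational approximation.* Take $K=0$. Some $\mathcal V_l$ has dimension at most $T/L$. Let $V$ be the space of its first coordinates, and put $r=\dim V$. For real $\lambda$, let $(h,t(\lambda))\in V\times\mathbb R$ minimize

$$\|p(\mu)-t-(\mu-\lambda)h(\mu)\|_\nu.$$

The constant $1$ and the products of $\mu-\lambda$ with a basis of $V$ are linearly independent. By Cramer's rule, $t(\lambda)$ is a ratio of polynomials of degree at most $2r$.

For $\lambda\in S$, try $t=p(\lambda)$. Then (6) and (7) show that the minimum is at most $100LH\varepsilon$. The optimal residual is a polynomial of degree at most $D$, and its value at $\mu=\lambda$ is $p(\lambda)-t(\lambda)$. So (3) gives $\|p-t\|_S\le100LH^2\varepsilon$. Hence $\|f-t\|_S\le\varepsilon'/2$.

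If $T<L$, then $t$ is constant and $W_{\varepsilon'}=1$, as required. Assume $T\ge L$ from now on.

*Step 2: a bound on $P_{\varepsilon'}$.* The function $g=t+3$ takes values in $[1,5]$ on $S$. It has at most $4r$ zeros and poles $\zeta$, counted with multiplicity. Call an interval $I$ with center $x_I$ *good* if

$$\sum_\zeta\min\{1,|I|/|x_I-\zeta|\}\le\tfrac12.$$

For a good $I$, we have $|g'/g|\le1/|I|$ on the disc $|z-x_I|\le|I|$. If $I$ meets $S$, then $|g|\le5e^2$ on that disc. Truncating the Taylor series gives $N_{\varepsilon'}(I)\le C\ell$.

Bisect $[-\frac12,\frac12]$ repeatedly, stopping at intervals that are good or have length at most $h_0$. There are $O(\ell)$ levels. At each level, one $\zeta$ contributes $O(\ell)$ in total to the sums above. So only $O(r\ell)$ intervals per level fail to be good. Therefore

$$P_{\varepsilon'}\le C\ell^3\,T/L.\tag{8}$$

*Step 3: a bound on $W_{\varepsilon'}$.* Take a family of intervals attaining $W_{\varepsilon'}$. Those that miss $S$ or have length at most $h_0$ contribute at most $P_{\varepsilon'}$.

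Sort the others into $O(\ell)$ length classes $\gamma/2<|I|\le\gamma$. Number each class from left to right, and split it by residues modulo $1601$. Consider one resulting subfamily $I_1,\dots,I_K$, and pick $\lambda_j\in I_j\cap S$. These points are at least $\Delta=800\gamma$ apart, and

$$LK\Delta^2\le800^2\cdot4L/L_*<1.$$

Use the instance built from these points. Since $\|y\|_\nu\le5$, Lemma C.2 gives $|p|\le e^{C\ell(r_j+1)}$ on the disc of radius $2\gamma$ about $\lambda_j$. Truncating the Taylor series and using (7), we get $N_{\varepsilon'}(I_j)\le C\ell(r_j+1)$.

The subfamily thus contributes at most $C\ell(T/L+K)$. Summing over the subfamilies and using (8),

$$W_{\varepsilon'}\le C\ell^2\,T/L+C\ell P_{\varepsilon'}\le C\ell^4\,T/L.\qquad∎$$

**Proof of Theorem 4.2(2).** We may assume $T\le Lk+\sqrt{Lk}/\tau$. Put $\ell=\log(2L/\tau)$ and

$$\theta_j=-\tfrac12+\frac{j-1/2}k,\qquad\Omega=\{\theta_1,\dots,\theta_k\},\qquad S=\{x\in[-\tfrac12,\tfrac12]:\operatorname{dist}(x,\Omega)\ge\tau\}.$$

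Use the instance of C.1 with $D=T+1$, $K=k$ and $\lambda_j=\theta_j+\tau$. Let each $\theta_j$ be a simple eigenvalue with eigenvector $u_j$, and let the rest of the spectrum lie in $S$.

Up to signs and order, the outputs satisfy $\|\Phi y^{(j)}-u_j\|\le1/n$. By (5), restricted to the blocks in $\operatorname{supp}\nu$, and by $\|Z\|\le2$,

$$\|y^{(j)}\|_\nu\le2/n,\qquad\|y^{(j)}\|_S\le2H/n\le0.01,\qquad\|y^{(j)}(\theta_j)\|\ge1/4.$$

*The term $Lk$.* Fix $\lambda\in S$. We have $(A-\lambda I)\Phi R_\lambda y=\Phi y-Zy(\lambda)$. Together with (4), this gives for all $j$ and $l$

$$\operatorname{dist}\big(u_j,(A-\lambda I)\Phi\mathcal V_l\big)\le\frac{1+2H(2+10L)}n<\frac1{\sqrt k}.$$

A subspace this close to $k$ orthonormal vectors has dimension at least $k$. So $\dim\mathcal V_l\ge k$ for every $l$, and $T\ge Lk$.

*The gap term.* Put $\Delta=(Lk)^{-1/2}\le1/k$ and $\gamma=\Delta/800$. If $\tau>\gamma/4$, then $\sqrt{Lk}/\tau\le3200Lk$ and we are done.

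Otherwise apply Lemma C.2 and truncate the Taylor series at $\lambda_j$. This gives a polynomial $g_j$ of degree $D_j\le C\ell(r_j+1)$ that is within $0.01$ of $y^{(j)}$ on $|x-\theta_j|\le\gamma/2$.

Let $m_j\ge0.24$ be the maximum of $\|g_j\|$ on this interval. We have $\|g_j\|\le0.02$ for $\tau\le|x-\theta_j|\le\gamma/2$. So $g_j$ changes by at least $3m_j/4$ over a distance of at most $\tau$ inside $|x-\theta_j|\le\tau$. There, Bernstein's inequality gives $\|g_j'\|\le3D_jm_j/\gamma$. Hence $D_j\ge\gamma/(4\tau)$.

Summing over $j$ gives $k\gamma/\tau\le C\ell(T/L+k)$. Since $T\ge Lk$, this yields $\sqrt{Lk}/\tau\le C\ell T$. ∎
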